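\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bz}{\boldsymbol{z}}

\title{Checking the acceleration assumption under an unspecified link:\\ order $\log n$ censored replicates are necessary and sufficient\\ for minimax root-$n$ power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a semiparametric accelerated failure time (AFT) model is rejected, one wants to know whether another link or functional form could repair it, or whether the covariates do not act by rescaling time at all. We study this question for $n$ independently right-censored subjects with continuous failure times, arranged in covariate patterns of $m$ subjects each. The regression function, the error law and the censoring laws are unspecified. We construct a permutation test whose level is at most $\alpha$ at every sample size. Under a follow-up condition, and with sufficiently many patterns and replicates, it detects local departures in fixed directions, on a range of observable quantiles, at the rate $n^{-1/2}+e^{-cm}$. No smoothness is required. We then prove that logarithmic replication is necessary. Over any small neighbourhood of any continuous error law, the minimax separation rate for a two-group change of scale is of order $n^{-1/2}$ if $m\ge C\log n$, and is slower than every negative power of $n$ if $m=o(\log n)$. The lower bound holds even if the error law is known, all subjects share one censoring time, and the censoring rate is arbitrarily small. In contrast, two subjects per pattern suffice for this scale problem without censoring. Under an overlap condition, two also suffice for the corresponding censored check of proportional hazards.
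\end{abstract}

\section{Introduction}

The semiparametric accelerated failure time (AFT) model states that $\log T=-\bZ^\top\boldsymbol\beta+\epsilon$, where the error is independent of the covariates and has an unknown distribution. It combines two assumptions. One is that the covariates enter through a linear predictor. The other, which we call the \emph{acceleration assumption}, is that they only rescale time:
\begin{equation}\label{eq:H0}
H_0:\qquad \log T=g(\bZ)+\epsilon\quad\text{for some function $g$, with $\epsilon$ independent of $\bZ$.}
\end{equation}
A failure of linearity can be repaired by transforming covariates, adding interactions or changing the link. A failure of \eqref{eq:H0} cannot, and it removes the interpretation of covariate effects as constant time ratios.

For the Cox model, Lin, Wei and Ying (1993) gave four checks: for the functional form, the link, the proportional hazards assumption and the overall fit. Nov\'ak (2013) developed an omnibus test for the AFT model. Choi, Bae, Yan and Kang (2023) proposed omnibus, link and functional form tests based on a multi-parameter residual process, and Bae et al.\ (2025) gave a faster resampling scheme. These AFT tests all take the full linear model as their null hypothesis, so a rejection does not show whether \eqref{eq:H0} fails. The remaining check, of the acceleration assumption itself, is the subject of this article.

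Related problems have been solved in other settings. A few large samples can be compared through shift functions (Doksum 1974). For uncensored data and smooth $g$, Einmahl and Van Keilegom (2008) and Neumeyer (2009) test \eqref{eq:H0}. With censoring, the nonparametric location--scale model has served as a maintained assumption (Van Keilegom and Akritas 1999; Pardo-Fern\'andez et al.\ 2007). If $g$ is unrestricted, its values are incidental parameters in the sense of Neyman and Scott (1948). Differencing removes them from uncensored data, and slopes within strata can be estimated from two censored observations per stratum (Honor\'e 1992). The shape of the error law is harder to recover, because the unknown $g(\bZ)$ determines which part of that law is censored. Exact differencing is available only in special models (Bonhomme 2012). With $m$ replicates, a bias correction of fixed order leaves a bias that is a power of $1/m$ (Hahn and Newey 2004; Dhaene and Weidner 2023), so root-$n$ inference by that route requires $m$ to be a power of $n$.

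Our objective is to determine how much replication the check really needs. There are three findings. First, $H_0$ can be tested with guaranteed level at every sample size, for every continuous error law and every independent censoring mechanism (Theorem~\ref{th:level}). Under a follow-up condition, the same test has root-$n$ local power on a range of observable quantiles once $m\ge C\log n$ (Theorem~\ref{th:power}). Second, this order is necessary in the minimax sense. If $m=o(\log n)$, no test detects a change of scale at any polynomial rate uniformly over a neighbourhood of any continuous error law (Theorems~\ref{th:lower} and~\ref{th:minimax}). Third, the obstruction comes from the combination of acceleration and censoring. Two replicates suffice for the uncensored scale problem, and for its censored Cox analogue when strata overlap (Proposition~\ref{pr:two}). To our knowledge, neither the test nor the threshold was previously known.

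Several ingredients have precedents. Our replacement of censored subjects combines the redistribution idea of Efron (1967) with the minimal repair process of Barlow and Hunter (1960). The lower bound uses moment-matching priors, as in Lepski et al.\ (1999) and Wu and Yang (2016). Errors that decay exponentially in the number of replicates also occur in discrete panel models (Chernozhukov et al.\ 2013). The Cox comparison adapts the tests of Gill and Schumacher (1987) and Deshpande and Sengupta (1995).

Section~\ref{sec:model} sets out the model. Section~\ref{sec:test} gives the test and its properties. Section~\ref{sec:limits} establishes the replication threshold, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{AFT model with an unspecified link}\label{sec:model}

There are $K$ strata with fixed, distinct covariate vectors $\bZ_1,\dots,\bZ_K\in\mathbb R^p$. Each contains $m$ subjects, so $n=Km$. Subject $i$ of stratum $k$ has failure time $T_{ki}$ and censoring time $C_{ki}$. We observe $X_{ki}=\min(T_{ki},C_{ki})$ and $\Delta_{ki}=I(T_{ki}\le C_{ki})$. Throughout, the $2n$ failure and censoring times are independent, and $T_{k1},\dots,T_{km}$ have a common continuous distribution on $(0,\infty)$. Each $C_{ki}$ has an arbitrary distribution on $(0,\infty]$.

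Let $\Lambda_k$ be the cumulative hazard of $\log T_{ki}$, and put
\[
Q_k(u)=\inf\{t:\Lambda_k(t)\ge u\},\qquad u>0 .
\]
This is the $(1-e^{-u})$-quantile of $\log T_{ki}$. It is finite, left-continuous and strictly increasing in $u$. Hypothesis \eqref{eq:H0} says that each $Q_k-Q_1$ is constant. Equivalently, the quantile spacings
\[
s_k(u,v)=Q_k(v)-Q_k(u)
\]
do not depend on $k$.

Departures can be detected only where failures can be observed. Fix $L>0$ and $0<y<e^{-L}$. Our statements about power use the follow-up condition
\begin{equation}\tag{F}
P\{\log X_{ki}\ge Q_k(L)\}\ge y\qquad\text{for all $k$ and $i$.}
\end{equation}
It allows a fixed end of study, and it does not require the strata to be observed over a common range of times. We also fix $0<u_0<u_1<u_2<L$. The test compares the strata on the window $[u_1,u_2]$, and $\langle\cdot\rangle$ denotes the average over $(u,v)\in[u_1,u_2]^2$.

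\section{Model-checking procedure}\label{sec:test}

\subsection{Multi-parameter stochastic process}

We estimate neither $g$ nor the censoring laws. Instead, we extract from each stratum a set of failures whose spacings are free of both, up to an observable event of exponentially small probability.

Let $r=\lceil ym/2\rceil$, and label the subjects without reference to their outcomes. As long as at least $r$ subjects of a stratum are at risk, its \emph{panel} consists of the $r$ of them with the smallest labels. A member who fails or is censored is thus replaced at once by a subject still at risk. We record the failures of panel members, and stop when fewer than $r$ subjects remain. Let $V_{k1}<V_{k2}<\cdots$ be the logarithms of the recorded times.

Put $J=\lceil ru_2\rceil$. Let $\chi_k=1$ if at least $J$ failures are recorded in stratum $k$, and $\chi_k=0$ otherwise. Then $B=\sum_k(1-\chi_k)$ is the number of incomplete strata.

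\begin{lemma}\label{le:panel}
On an extended probability space there are independent unit-rate Poisson processes with arrival times $(\Gamma_{kj})_{j\ge1}$, $k=1,\dots,K$, such that every recorded time satisfies $V_{kj}=Q_k(\Gamma_{kj}/r)$. Under {\rm(F)}, $P(\chi_k=0)\le Ce^{-cm}$, where $C,c>0$ depend only on $L$, $y$ and $u_2$.
\end{lemma}

For a complete stratum define $S_k(u,v)=V_{k,\lceil rv\rceil}-V_{k,\lceil ru\rceil}$. With the centred weights $\pi_k(\bz)=I(\bZ_k\le\bz)-K^{-1}\sum_lI(\bZ_l\le\bz)$, form the cumulative sum process
\[
W_{u,v}(t,\bz)=K^{-1/2}\sum_{k:\chi_k=1}\pi_k(\bz)\,I\{S_k(u,v)\le t\}.
\]

\subsection{Test procedure}

\begin{enumerate}
\item Compute $W_{\rm obs}=\langle\,\sup_{t,\bz}|W_{u,v}(t,\bz)|\,\rangle$. The average is a finite weighted sum.
\item For each permutation $\varpi$ of the strata, compute the same statistic with $\pi_{\varpi(k)}$ in place of $\pi_k$. Call it $W_\varpi$.
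\item Let $\widehat p$ be the proportion of permutations for which $W_\varpi\ge W_{\rm obs}-2B/\sqrt K$. Reject $H_0$ if $\widehat p\le\alpha$.
\end{enumerate}
Completeness depends on the outcomes, so the incomplete strata cannot simply be ignored. The term $2B/\sqrt K$ allows for every possible value of their missing spacings.

\begin{theorem}\label{th:level}
Under $H_0$, $P(\widehat p\le\alpha)\le\alpha$ for all $K$ and $m$, every $g$, every continuous error law and all censoring laws. Condition {\rm(F)} is not needed.
\end{theorem}

The proof, in Appendix~\ref{ap:level}, also covers the usual Monte Carlo version, in which the identity is added to a random sample of permutations.

To describe the power, define
\[
D=\max_{\bz}\Big\langle\Big|K^{-1}\sum_k\pi_k(\bz)s_k(u,v)\Big|\Big\rangle,
\qquad
\Omega=\max_k\ \{\text{total variation of $Q_k-Q_1$ on $[u_0,L]$}\}.
\]
Here $D$ is the cumulative departure from $H_0$, $\Omega$ is the largest departure of a single stratum, and $D\le\Omega$. The orthant indicators of distinct points span $\mathbb R^K$. Hence $D=0$ exactly when every $Q_k-Q_1$ is constant on $(u_1,u_2]$.

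\begin{theorem}\label{th:power}
Fix $A<\infty$ and $\alpha,\tau\in(0,1)$. There is a constant $c>0$, depending only on $(L,y,u_0,u_1,u_2)$, and a constant $M$, depending also on $(p,A,\alpha,\tau)$, with the following property. If {\rm(F)} holds, $Q_1(L)-Q_1(u_0)\le A$, and
\begin{equation}\label{eq:sep}
D\ge M\left\{\frac{\Omega}{\sqrt{\min(m,K)}}+\Big(\frac{\Omega}{\sqrt n}\Big)^{1/2}+e^{-cm}\right\},
\end{equation}
then $P(\widehat p\le\alpha)\ge1-\tau$. In particular, if also $\Omega\le AD$, then \eqref{eq:sep} holds whenever
\begin{equation}\label{eq:local}
\min(m,K)\ge M'\qquad\text{and}\qquad D\ge M'(n^{-1/2}+e^{-cm}),
\end{equation}
where $M'$ depends only on $M$ and $A$.
\end{theorem}

The proof is in Appendix~\ref{ap:power}. No density is assumed for any failure or censoring time. By \eqref{eq:sep}, the test is uniformly consistent against those alternatives in the theorem for which $\Omega$ is bounded and $D$ is bounded away from zero, however slowly $m$ and $K$ diverge. The condition $\Omega\le AD$ describes a departure in a fixed direction, since multiplying all the differences $Q_k-Q_1$ by a constant leaves $\Omega/D$ unchanged. For such departures, \eqref{eq:local} gives the rate $n^{-1/2}$ as soon as $m\ge(2c)^{-1}\log n$.

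\subsection{Approximate replicates}

Continuous covariates can be grouped, with $\bZ_k$ a representative of the $k$th group.

\begin{corollary}\label{co:near}
Suppose that $\log T_{ki}=g(\bZ_{ki})+\epsilon_{ki}$, where the errors have a common density with finite Fisher information $\mathcal I$ for location. Then
\[
P(\widehat p\le\alpha)\le\alpha+\frac12\Big[\mathcal I\sum_{k,i}\{g(\bZ_{ki})-g(\bZ_k)\}^2\Big]^{1/2}.
\]
\end{corollary}

For example, let one covariate be equally spaced on $[0,1]$, and form consecutive groups of size $m\asymp\log n$. The extra term then tends to zero for every $g$ that is H\"older continuous with exponent greater than $1/2$.

\section{The replication threshold}\label{sec:limits}

In this section $K$ is even, and the first covariate $Z_{k1}$ equals $0$ for $k\le K/2$ and $1$ otherwise. The simplest violation of $H_0$ is a change of scale:
\begin{equation}\label{eq:scale}
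\log T_{ki}=g(\bZ_k)+e^{\delta Z_{k1}}\epsilon_{ki},\qquad\epsilon_{ki}\sim F,\quad\delta>0 .
\end{equation}

\subsection{Lower bound}

Call a random variable $\epsilon_0$ \emph{entire} if the distribution function of $e^{\epsilon_0}$ agrees on $[0,\infty)$ with an entire function. This holds when $e^{\epsilon_0}$ is exponential, or a finite mixture of gamma variables with integer shapes. Such laws are dense in total variation among all laws with a density.

\begin{theorem}\label{th:lower}
Let $\epsilon_0$ be entire and let $\gamma>0$.
\begin{enumerate}
\item[(a)] There are $c_\gamma>0$ and error laws $F_n$, converging in total variation to the law of $\epsilon_0$, such that the following holds for all large $n$ and all $m\le c_\gamma\log n$. Let $F=F_n$ be known, let $C_{ki}=1$ for all subjects, and let $g$ range over the functions for which {\rm(F)} holds. Every test of level $\alpha$ for $\delta=0$ has power at most $\alpha+1/n$ against some alternative \eqref{eq:scale} with $\delta=n^{-\gamma}$.
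\item[(b)] Let $h$ be any nonconstant polynomial. The same conclusion holds, with $c_\gamma$ depending also on $h$, for null errors distributed as $\Psi_n(\epsilon_0)$ and alternative errors distributed as
\[
\Psi_n(\epsilon_0)+n^{-\gamma}Z_{k1}h_n(\epsilon_0),
\]
for suitable functions $\Psi_n(x)\to x$ and $h_n(x)\to h(x)$. Both converge locally uniformly, together with their first derivatives.
\end{enumerate}
In both parts the censoring probabilities can be kept below any prescribed positive number, with $c_\gamma$ depending on that number.
\end{theorem}

Part (b) shows that the difficulty is not peculiar to changes of scale. For $\gamma<1/2$, Theorem~\ref{th:power} detects the alternatives of both parts with probability tending to one if $m\ge C\log n$ and $K\to\infty$.

The proof, in Appendix~\ref{ap:lower}, bends the error scale very slightly. The law of a stratum then depends on its effect through two coordinates, and the alternative shifts one coordinate relative to the other. Up to an error $O(n^{-3})$, this law is a polynomial in the two coordinates. Its degree is bounded in one of them and is a small multiple of $\log n$ in the other. A change in the distribution of the stratum effects reproduces the shift on all such polynomials.

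The least favourable law in Theorem~\ref{th:lower} varies with $n$. Along subsequences, however, the failure occurs at a generic fixed law.

\begin{corollary}\label{co:generic}
Fix a sequence of designs with $n\to\infty$ and $m=o(\log n)$. In the space of probability densities with the $L^1$ metric there is a dense $G_\delta$ set of error laws $F$ with the following property. For every rational $\gamma>0$, the power bound of Theorem~\ref{th:lower}(a) holds for infinitely many $n$, with $F$ in place of $F_n$ and $2/n$ in place of $1/n$.
\end{corollary}

\subsection{Minimax separation rate}

Fix $\alpha\in(0,1/2)$ and a continuous distribution function $F_0$. Let $\mathcal F$ be the set of continuous distribution functions $F$ with $\sup_t|F(t)-F_0(t)|\le\zeta$. Consider all models \eqref{eq:scale}, including $\delta=0$, with $F\in\mathcal F$ and with any $g$ and censoring laws satisfying (F). Let $\rho_{K,m}$ be the infimum of those $\rho>0$ for which some test has level $\alpha$ when $\delta=0$ and power at least $1-\alpha$ whenever $\delta\ge\rho$.

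\begin{theorem}\label{th:minimax}
For every continuous $F_0$ and every sufficiently small $\zeta>0$, there are positive constants $c$ and $C$ such that
\[
cn^{-1/2}\le\rho_{K,m}\le C(n^{-1/2}+e^{-cm})\qquad\text{if }\min(m,K)\ge C .
\]
The test of Section~\ref{sec:test} attains the upper bound. Moreover, for every $\gamma>0$ there is $c_\gamma>0$ such that
\[
\rho_{K,m}\ge n^{-\gamma}\qquad\text{if $m\le c_\gamma\log n$ and $n$ is large.}
\]
\end{theorem}

The proof is in Appendix~\ref{ap:minimax}. Thus, as $K\to\infty$, a polynomial rate is attainable if and only if $\liminf m/\log n>0$. The root-$n$ rate is attainable when $m/\log n$ exceeds a large constant, and is unattainable when it is below a small one.

For bounded $m$, even consistency against fixed error laws fails.

\begin{proposition}\label{pr:fixed}
For every $m$ there are two smooth error laws $F$ and $F'$, whose quantile functions do not differ by a constant on any interval, with the following property. For every $K$, every level-$\alpha$ test of $H_0$ has power at most $\alpha$ against some alternative that satisfies {\rm(F)} and has error law $F$ in the first group and $F'$ in the second. Here the censoring laws depend on the stratum, and the censoring probabilities can be arbitrarily small.
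\end{proposition}

By comparison, three uncensored replicates determine the error law up to location whenever its characteristic function has no zeros (Kotlarski 1967).

\subsection{Comparison with uncensored data and with the Cox model}

Pair stratum $k\le K/2$ with stratum $k'=k+K/2$. Define the event
\[
\mathcal A_{kk'}=\{\Delta_{k1}=\Delta_{k'2}=1,\ X_{k1}<X_{k'2},\ X_{k'1}\ge X_{k1},\ X_{k2}\ge X_{k'2}\}.
\]

\begin{proposition}\label{pr:two}
Let $m=2$ and let $n$ be large. In each of the following problems there are a constant $M$ and a level-$\alpha$ test of $\delta=0$ with power at least $1-\alpha$ for all $\delta\ge Mn^{-1/2}$.
\begin{enumerate}
\item[(a)] Model \eqref{eq:scale} with unknown $F\in\mathcal F$, unknown $g$ and no censoring.
\item[(b)] The censored model $d\Lambda_k(t)=\exp\{g(\bZ_k)+\delta Z_{k1}t\}\,d\Lambda_0(t)$, with $g$, $\Lambda_0$ and the censoring laws unknown. For the power statement, assume the overlap condition $P\{\mathcal A_{kk'},\ X_{k'2}\ge(1+b)X_{k1}\}\ge b$ for all pairs and some fixed $b>0$.
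\end{enumerate}
\end{proposition}

The overlap condition does not explain the contrast. The stratum effects used to prove Theorem~\ref{th:lower} lie in a bounded interval, so those strata overlap too. Both propositions are proved in Appendix~\ref{ap:props}.

\section{Conclusion}\label{sec:conclusion}

With replicated covariate patterns, the acceleration assumption can be checked separately from the link and the functional forms. A rejection by the proposed test is evidence that no change of the regression function will repair the AFT model. Under the follow-up condition, of order $\log n$ replicates are necessary and sufficient for minimax root-$n$ power against a change of scale. The check is therefore intrinsically harder than its Cox counterpart.

Some questions remain open. The constants multiplying $\log n$ in the two bounds do not match, and we have not found the exact subpolynomial rate when $m=o(\log n)$. The lower bound does not exclude faster rates at particular known error laws, such as the extreme value law, for which the AFT model is also a Cox model. The panel discards some failures, so we claim optimality in rate only, and we report no numerical study. Finally, continuous covariates are covered only through the grouping bound of Corollary~\ref{co:near}.

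\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bae, W., Choi, D., Yan, J. and Kang, S. (2025). Diagnostics for semiparametric accelerated failure time models with R package afttest. arXiv:2511.09823.

Barlow, R. and Hunter, L. (1960). Optimum preventive maintenance policies. \emph{Oper. Res.} 8, 90--100.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Br\'emaud, P. (1981). \emph{Point Processes and Queues}. Springer.

Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.

Choi, D., Bae, W., Yan, J. and Kang, S. (2023). A general model-checking procedure for semiparametric accelerated failure time models. arXiv:2305.11445.

Deshpande, J. V. and Sengupta, D. (1995). Testing the hypothesis of proportional hazards in two populations. \emph{Biometrika} 82, 251--261.

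Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

Doksum, K. (1974). Empirical probability plots and statistical inference for nonlinear models in the two-sample case. \emph{Ann. Statist.} 2, 267--277.

Efron, B. (1967). The two sample problem with censored data. \emph{Proc. Fifth Berkeley Symp.} 4, 831--853.

Einmahl, J. H. J. and Van Keilegom, I. (2008). Tests for independence in nonparametric regression. \emph{Statist. Sinica} 18, 601--615.

Gill, R. and Schumacher, M. (1987). A simple test of the proportional hazards assumption. \emph{Biometrika} 74, 289--300.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. \emph{Econometrica} 72, 1295--1319.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Honor\'e, B. E. (1992). Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. \emph{Econometrica} 60, 533--565.

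Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20, 69--76.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Lin, D. Y., Wei, L. J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. \emph{Biometrika} 80, 557--572.

Neumeyer, N. (2009). Testing independence in nonparametric regression. \emph{J. Multivariate Anal.} 100, 1551--1566.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

Nov\'ak, P. (2013). Goodness-of-fit test for the accelerated failure time model based on martingale residuals. \emph{Kybernetika} 49, 40--59.

Pardo-Fern\'andez, J. C., Van Keilegom, I. and Gonz\'alez-Manteiga, W. (2007). Goodness-of-fit tests for parametric models in censored regression. \emph{Canad. J. Statist.} 35, 249--264.

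van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Van Keilegom, I. and Akritas, M. G. (1999). Transfer of tail information in censored regression models. \emph{Ann. Statist.} 27, 1745--1784.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.

\endgroup

\appendix
\section{Appendix}

Constants $C$ and $c$ may change from line to line and never depend on $K$ or $m$. We use three standard results.
\begin{itemize}
\item[R1] (Watanabe; see Br\'emaud 1981, Chapter II.) A counting process $N$ with $N(0)=0$ and unit jumps is a Poisson process of rate $r$ if $N(u)-ru$ is a martingale.
\item[R2] (Hoeffding 1963.) If $S$ is the sum of $j$ draws without replacement from a population in $[0,1]$, then $\E e^{\lambda(S-\E S)}\le e^{j\lambda^2/8}$ for all real $\lambda$.
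\item[R3] (Dudley; see van der Vaart and Wellner 1996, Section 2.2.) Suppose that a process $G$ on a finite set vanishes at one point, and that the sub-Gaussian norms of its increments are bounded by a metric with covering numbers $\mathcal N(x)$. Then $\E\max|G|\le C\int_0^\infty\{\log\mathcal N(x)\}^{1/2}dx$.
\end{itemize}

\subsection{Proofs of Lemma~\ref{le:panel}, Theorem~\ref{th:level} and Corollary~\ref{co:near}}\label{ap:level}

\begin{proof}[Proof of Lemma~\ref{le:panel}]
Fix a stratum and drop the index $k$. Add independent uncensored subjects $m+1,m+2,\dots$ with the same failure law. Put $E_i=\Lambda(\log T_i)$ and $E_i'=\Lambda(\log C_i)$. The $E_i$ are independent standard exponential variables, and $\log T_i=Q(E_i)$ almost surely. Since $Q(u)\le t$ if and only if $u\le\Lambda(t)$, this change of scale preserves the failure indicators and the risk sets at failure times.

Let $N_i(u)=I(E_i\le u)$. Let $G_i(u)$ indicate that $i$ is among the $r$ smallest labels with $\min(E_i,E_i')\ge u$. Use the filtration generated by the processes $N_i$, with all censoring times known at time zero. Each $G_i$ is predictable. Almost surely $\sum_iG_i(u)=r$ for all $u$, because infinitely many added subjects are always at risk. Therefore
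\[
N(u)=\sum_i\int_0^uG_i\,dN_i
\]
has finite mean and compensator $\sum_i\int_0^uG_i(x)\,dx=ru$. Its jumps have size one. By R1, its jump times are $\Gamma_j/r$ for a unit-rate Poisson process $(\Gamma_j)$. While at least $r$ real subjects are at risk, no added subject is in the panel, so $V_j=Q(\Gamma_j/r)$ for every recorded failure. The constructions in different strata are independent.

The stratum is complete if $\Gamma_J/r\le L$ and at least $r$ real subjects are at risk at $Q(L)$. Under (F), the second event fails with probability at most $e^{-ym/8}$, by the Chernoff bound. Since $J/r\le u_2+1/r$ and $u_2<L$, the gamma tail bound shows that the first fails with probability at most $Ce^{-cm}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:level}]
For every stratum, complete or not, define
\[
S_k^*(u,v)=Q_k(\Gamma_{k,\lceil rv\rceil}/r)-Q_k(\Gamma_{k,\lceil ru\rceil}/r).
\]
Let $W^*_{u,v}$, $W^*_{\rm obs}$ and $W^*_\varpi$ be computed from these spacings, summing over all $K$ strata. Since $S_k^*=S_k$ when $\chi_k=1$, and $|\pi_k|\le1$,
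\begin{equation}\label{eq:couple}
|W_\varpi-W_\varpi^*|\le B/\sqrt K\qquad\text{for every }\varpi .
\end{equation}
Under $H_0$ the functions $S_1^*,\dots,S_K^*$ are independent and identically distributed. Hence the proportion $p^*$ of permutations with $W^*_\varpi\ge W^*_{\rm obs}$ satisfies $P(p^*\le\alpha)\le\alpha$. By \eqref{eq:couple}, each permutation counted in $p^*$ is also counted in $\widehat p$. Thus $\widehat p\ge p^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:near}]
Replace each $g(\bZ_{ki})$ by $g(\bZ_k)$ and keep the censoring laws. Theorem~\ref{th:level} applies to the resulting model. The error density $f$ satisfies $\int\{f(x-a)^{1/2}-f(x)^{1/2}\}^2dx\le a^2\mathcal I/4$. Squared Hellinger distance is subadditive over independent coordinates, and total variation distance is at most Hellinger distance. This gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th:power}}\label{ap:power}

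\emph{Step 1: the permutation distribution.} For subsets $U,U'$ of $\{1,\dots,K\}$ and a uniform permutation $\varpi$, put
\[
G(U,U')=K^{-1/2}\{|U\cap\varpi(U')|-|U||U'|/K\}.
\]
By R2, its sub-Gaussian norm is at most $C\{\min(|U|,|U'|)/K\}^{1/2}$. Since $G$ is additive in each argument, the norm of $G(U_1,U_1')-G(U_2,U_2')$ is at most
\[
C\{(|U_1\triangle U_2|/K)^{1/2}+(|U_1'\triangle U_2'|/K)^{1/2}\}.
\]
Fix the spacings and $(u,v)$. Let $U$ range over the sets $\{k:\bZ_k\le\bz\}$ and $U'$ over the sets $\{k:S_k^*(u,v)\le t\}$. Rounding each of the $p+1$ thresholds to a grid of empirical quantiles gives covering numbers at most $(1+C_p/x)^{2p+2}$, and the diameter is bounded. By R3 and averaging over $(u,v)$, the permutation mean of $W^*_\varpi$ is at most a constant $C_p$. Now \eqref{eq:couple} and Markov's inequality give
\begin{equation}\label{eq:pbound}
\widehat p\le\frac{C_p}{W^*_{\rm obs}-4B/\sqrt K}\qquad\text{whenever the denominator is positive.}
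\end{equation}

\emph{Step 2: an averaged continuity bound.} Let $(\Gamma_j)$ be a unit-rate Poisson process and write $\hat u=\Gamma_{\lceil ru\rceil}/r$. Uniformly for $u\in[u_1,u_2]$,
\[
\E(\hat u-u)^2\le C/m,\qquad P(\hat u\notin[u_0,L])\le Ce^{-cm}.
\]
From now on fix $c$ so that both this bound and Lemma~\ref{le:panel} hold. Let $f$ be left-continuous with total variation $\|f\|_V$ on $[u_0,L]$. If $\hat u\in[u_0,L]$, then $|f(\hat u)-f(u)|\le\int I(|\hat u-u|\ge|x-u|)\,|df|(x)$. By Chebyshev's inequality, the integral of $P(|\hat u-u|\ge|x-u|)$ over $u\in[u_1,u_2]$ is at most $\int\min\{1,C/(mt^2)\}\,dt\le C/\sqrt m$. Fubini's theorem yields
\begin{equation}\label{eq:bv}
\int_{u_1}^{u_2}\E\big[\,|f(\hat u)-f(u)|\,I(u_0\le\hat u\le L)\big]\,du\le C\|f\|_V/\sqrt m .
\end{equation}

\emph{Step 3: a lower bound for the statistic.} Choose $\bz$ attaining $D$ and write $\pi_k=\pi_k(\bz)$. Let $e(u,v)$ be the sign of $\sum_k\pi_ks_k(u,v)$. For a number $w\ge2\Omega$ to be chosen, put
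\[
\phi(x)=\max\{-w,\min(x,w)\}=w-\int_{-w}^wI(x\le t)\,dt .
\]
We suppress the arguments $(u,v)$. Since $\sum_k\pi_k=0$,
\[
\sum_k\pi_k\phi(S_k^*-s_1)=-\sqrt K\int_{-w}^wW^*_{u,v}(s_1+t,\bz)\,dt .
\]
Consequently
\[
W^*_{\rm obs}\ge\Xi:=\frac1{2w\sqrt K}\sum_k\pi_k\big\langle e\,\phi(S_k^*-s_1)\big\rangle .
\]
The summands are independent and bounded by $w$, so $\mathrm{Var}(\Xi)\le1/4$.

To compute $\E\Xi$, we may use one Poisson process for all strata. Put
\[
f_k=Q_k-Q_1,\qquad R=Q_1(\hat v)-Q_1(\hat u)-s_1,\qquad R_k=f_k(\hat v)-f_k(\hat u).
\]
Then $S_k^*-s_1$ has the law of $R+R_k$. Suppose that $\hat u,\hat v\in[u_0,L]$, so that $|R_k|\le\Omega\le w/2$. The difference $\phi(R+R_k)-\phi(R)$ lies between $0$ and $R_k$, and it equals $R_k$ if $|R|\le w/2$. Hence
\[
|\phi(R+R_k)-\phi(R)-(s_k-s_1)|\le2\Omega|R|/w+|f_k(\hat v)-f_k(v)|+|f_k(\hat u)-f_k(u)| .
\]
If $\hat u$ or $\hat v$ lies outside $[u_0,L]$, the left side is at most $3w$. Apply \eqref{eq:bv} to $Q_1$ and to $f_k$. The term $\E\phi(R)$ does not depend on $k$ and cancels in the weighted sum. We obtain
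\begin{equation}\label{eq:mean}
\E\Xi\ge\frac{\sqrt K}{2w}\left[D-C_1\left\{\frac{A\Omega}{w\sqrt m}+\frac\Omega{\sqrt m}+we^{-cm}\right\}\right].
\end{equation}

\emph{Step 4: choice of $w$.} Take $w=2\Omega+8C_1A\Omega/(D\sqrt m)$. Assumption \eqref{eq:sep} gives
\[
\Omega/D\le\sqrt{\min(m,K)}/M,\qquad\Omega/D^2\le\sqrt n/M^2,\qquad e^{-cm}/D\le1/M .
\]
For $M\ge1$ it follows that
\[
\frac w{D\sqrt K}\le\frac2M+\frac{8C_1A}{M^2}\le\frac CM,\qquad
\frac{we^{-cm}}D\le\frac{2\sqrt m\,e^{-cm}}M+\frac{8C_1A}{M^2}\le\frac CM .
\]
The three error terms in \eqref{eq:mean} therefore total at most $D/8+CD/M$. For large $M$,
\[
\E\Xi\ge\lambda:=\sqrt KD/(4w)\ge M/C .
\]
Chebyshev's inequality gives $P(\Xi<\lambda/2)\le\lambda^{-2}$. Lemma~\ref{le:panel} and Markov's inequality give
\[
P(4B/\sqrt K>\lambda/4)\le C\sqrt Ke^{-cm}/\lambda\le C/M .
\]
Outside these two events, \eqref{eq:pbound} gives $\widehat p\le4C_p/\lambda$. Taking $M$ large proves the first assertion. If $\Omega\le AD$ and \eqref{eq:local} holds with $M'$ large, each of the three terms on the right of \eqref{eq:sep} is at most $D/3$. This proves the second. \qed

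\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

We first construct the priors. The essential point is that the admissible shift is only exponentially small in the degree $d$.

\begin{lemma}\label{le:moments}
For each integer $q\ge1$ there is $C_q\ge e$ with the following property. Let $\mu$ be uniform on an interval of length one, let $d\ge1$ be an integer, and let $0\le\eta\le C_q^{-d}$. There is a probability measure $\mu'$ on the same interval such that
\[
\int e^{jx}(x+\eta)^l\,d\mu'(x)=\int e^{jx}x^l\,d\mu(x),\qquad0\le j\le d,\quad0\le l<q .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the space of functions $f(x)=\sum_{j=0}^de^{jx}p_j(x)$, where each $p_j$ is a polynomial of degree less than $q$. This representation is unique. Define $\mathcal Tf(x)=\sum_je^{jx}p_j(x-\eta)$. We need $\int f\,d\mu'=\int\mathcal Tf\,d\mu$ on $\mathcal E$. Since $\mathcal T$ commutes with translations, we may take the interval to be $[0,1]$. Constants in this proof depend only on $q$.

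Put $\ell=1/(2q^2d)$, $\mathcal Sf(x)=f(x+\ell)$ and $\omega_j=e^{j\ell}\in[1,2]$. The operator $(\mathcal S-\omega_j)^q$ annihilates $e^{jx}p_j(x)$. Let
\[
L_j(z)=\prod_{i\ne j}\frac{z-\omega_i}{\omega_j-\omega_i},\qquad\Pi_j=1-(1-L_j^q)^q .
\]
The polynomial $\Pi_j$ is divisible by $(z-\omega_i)^q$ for $i\ne j$, and $\Pi_j-1$ is divisible by $(z-\omega_j)^q$. Hence $\Pi_j(\mathcal S)f=e^{jx}p_j(x)$. Moreover,
\[
\prod_{i\ne j}|\omega_j-\omega_i|\ge\ell^dj!\,(d-j)!\ge(\ell/2)^dd!\ge(4eq^2)^{-d}.
\]
So the absolute coefficients of $L_j$ sum to at most $(12eq^2)^d$, and those of $\Pi_j$ to at most $C^d$. Since $\Pi_j$ has degree $q^2d$, the operator $\Pi_j(\mathcal S)$ involves only shifts between $0$ and $1/2$. Writing $\|\cdot\|_1$ for the norm of $L^1[0,1]$, we get
\[
\int_0^{1/2}|p_j|\le\int_0^{1/2}|\Pi_j(\mathcal S)f|\le C^d\|f\|_1 .
\]
All norms on polynomials of degree less than $q$ are equivalent, so $\sup_{[-1,1]}|p_j'|\le C^d\|f\|_1$ after enlarging $C$. For $0\le\eta\le1$ and a suitable $C_q$,
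\[
\|\mathcal Tf-f\|_1\le\eta(d+1)e^dC^d\|f\|_1\le\eta\,C_q^d\|f\|_1 .
\]
If $\eta\le C_q^{-d}$, the functional $f\mapsto\int_0^1(\mathcal Tf-f)$ thus has norm at most one on $\mathcal E\subset L^1[0,1]$. By the Hahn--Banach theorem it equals $\int_0^1f\varphi$ for some $\varphi$ with $|\varphi|\le1$. Let $\mu'$ have the nonnegative density $1+\varphi$. Its total mass is one because $\mathcal T1=1$.
\end{proof}

Let $H$ be the entire function that agrees with the distribution function of $e^{\epsilon_0}$. Choose $x_0$ so that $P(\epsilon_0>x_0)$ is below both $e^{-L}$ and the prescribed bound on the censoring probability. Put $R_n=(\log n)^2$. Let $\Psi=\Psi_n$ be continuous and strictly increasing on $\mathbb R$, and smooth on $[-R_n,R_n]$. Assume that for some $\kappa>0$, each fixed $l\ge1$ and all large $n$,
\begin{equation}\label{eq:flat}
|\Psi'-1|\le1/2\quad\text{and}\quad|\Psi^{(l+1)}|\le n^{-\kappa l}\qquad\text{on }[-R_n,R_n].
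\end{equation}
For $\theta\in[e^{x_0},e^{x_0+1}]$ and $a\in[x_0,x_0+2]$, let $P_{\theta,a}$ be the law of $(\log X,\Delta)$ when the censoring time is $1$ and
\[
\log T=\Psi(a+\epsilon_0-\log\theta)-\Psi(a).
\]
A failure is observed exactly when $\epsilon_0\le\log\theta$. In particular, $P_{e^x,x+\eta}$ is the law of a subject with stratum effect $-\Psi(x+\eta)$ and error $\Psi(\epsilon_0+\eta)$. Below, $\|\cdot\|$ is the total variation norm.

\begin{lemma}\label{le:mix}
Assume \eqref{eq:flat}, and let $\mu$ be uniform on $[x_0,x_0+1]$. There is $c>0$ such that, for all large $n$, all $m\le c\log n$ and all $0\le\eta\le n^{-\kappa}$, some probability measure $\mu'$ on $[x_0,x_0+1]$ satisfies
\[
\Big\|\int P_{e^x,x}^{\otimes m}\,d\mu(x)-\int P_{e^x,x+\eta}^{\otimes m}\,d\mu'(x)\Big\|\le n^{-2}.
\]
\end{lemma}

\begin{proof}
Put $q=\lceil4/\kappa\rceil$ and $d=\lfloor\kappa\log n/\log C_q\rfloor$, so that $\eta\le C_q^{-d}$. We show that $P_{\theta,a}^{\otimes m}$ is uniformly within $Cn^{-3}$ of a polynomial of degree at most $d$ in $\theta$ and less than $q$ in $a$, whose coefficients are signed measures. By Lemma~\ref{le:moments}, the two integrals of this polynomial agree, which proves the claim. We will choose $c\le1$, so that $m\le\log n$. Constants may depend on $H$, $x_0$ and $\kappa$.

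\emph{Step 1: truncation.} Let $\widetilde P_{\theta,a}$ be the restriction of $P_{\theta,a}$ to $\{\log X\ge-R_n/4\}$. By \eqref{eq:flat}, the omitted event implies $\epsilon_0-\log\theta<-R_n/6$. Since $H(0)=0$, its probability is at most $H(\theta e^{-R_n/6})\le Ce^{-R_n/6}$. Thus $\|P_{\theta,a}^{\otimes m}-\widetilde P_{\theta,a}^{\otimes m}\|\le n^{-3}$ for large $n$.

The measure $\widetilde P_{\theta,a}$ gives mass $1-H(\theta)$ to the censored outcome. On failures it has the density
\begin{equation}\label{eq:density}
f_\theta\{s(t,a)\}\,\partial_ts(t,a),\qquad-R_n/4\le t\le0,
\end{equation}
where $f_\theta(s)=\theta e^sH'(\theta e^s)$ and $s(t,a)\in[-R_n/2,0]$ solves $\Psi(a+s)-\Psi(a)=t$.

\emph{Step 2: approximation in $a$.} Put $\omega=n^{-\kappa}$, $w=\omega a$ and $\psi(x)=\Psi'(x/\omega)$. On $[-\omega R_n,\omega R_n]$, the function $\psi$ takes values in $[1/2,3/2]$, and its derivatives of orders $1,\dots,q+1$ are bounded by one. The equation for $s$ becomes
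\[
\int_0^s\psi(w+\omega x)\,dx=t .
\]
The partial derivatives of the left side in $(s,w)$, up to order $q+1$, are bounded by $R_n$, and its $s$-derivative is at least $1/2$. Repeated implicit differentiation therefore bounds the partial derivatives of $s$ in $(t,w)$, up to order $q+1$, by $CR_n^C$. The function $f_\theta$ and each of its derivatives are bounded on $(-\infty,0]$, uniformly in $\theta$. Differentiating \eqref{eq:density} and integrating over $t$ gives
\[
\|\partial_a^l\widetilde P_{\theta,a}\|\le CR_n^C\omega^l,\qquad1\le l\le q .
\]
Since $\|\widetilde P_{\theta,a}\|\le1$, Leibniz's rule yields
\[
\|\partial_a^q\widetilde P_{\theta,a}^{\otimes m}\|\le Cm^qR_n^C\omega^q\le n^{-3}
\]
for large $n$. Fix $q$ distinct nodes $a_1,\dots,a_q\in[x_0,x_0+2]$, with Lagrange polynomials $\ell_1,\dots,\ell_q$. Apply the interpolation remainder formula to the integral of any function bounded by one. This gives
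\[
\Big\|\widetilde P_{\theta,a}^{\otimes m}-\sum_{l=1}^q\ell_l(a)\widetilde P_{\theta,a_l}^{\otimes m}\Big\|\le Cn^{-3}.
\]

\emph{Step 3: approximation in $\theta$.} Formula \eqref{eq:density} and the mass $1-H(\theta)$ extend $\widetilde P_{\theta,a_l}$ to an entire function of $\theta\in\mathbb C$ with values in the complex measures. Changing variables from $t$ to $e^s$ gives
\[
\|\widetilde P_{\theta,a_l}\|\le|1-H(\theta)|+|\theta|\sup_{|z|\le|\theta|}|H'(z)| .
\]
Let $b=\max(1,4\kappa^{-1}\log C_q)$, and let $\mathcal M\ge e$ bound the right side on the circle $|\theta|=e^{x_0+1+b}$. Neither number depends on $n$. By Cauchy's estimates, the Taylor polynomial of degree $d$ at zero approximates $\widetilde P_{\theta,a_l}^{\otimes m}$ on $|\theta|\le e^{x_0+1}$ with error at most
\[
\mathcal M^m\sum_{j>d}e^{-bj}\le2\mathcal M^mn^{-4}.
\]
With $c=1/\log\mathcal M$, this is at most $2n^{-3}$. Substituting these $q$ Taylor polynomials into the interpolant of Step 2 gives the required polynomial.
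\end{proof}

We can now prove the theorem. Under the null prior, draw independent $x_k\sim\mu$, and give stratum $k$ the effect $-\Psi(x_k)$ and errors distributed as $\Psi(\epsilon_0)$. Under the alternative prior, do the same in the first group. In the second group draw $x_k\sim\mu'$, and use the effect $-\Psi(x_k+\eta)$ and errors distributed as $\Psi(\epsilon_0+\eta)$.

Under both priors every subject is censored with probability at most $P(\epsilon_0>x_0)<e^{-L}$. Hence $Q_k(L)<0$ and $P\{\log X_{ki}\ge Q_k(L)\}=e^{-L}$, so (F) holds. By Lemma~\ref{le:mix}, the two marginal laws of the full data differ in norm by at most $Kn^{-2}\le1/n$. The average power of any level-$\alpha$ test is therefore at most $\alpha+1/n$.

It remains to choose $\Psi$. Put $\nu=n^{\gamma/2}$ and $\eta=n^{-\gamma/2}$.

For (a), take $\Psi(x)=\nu(e^{x/\nu}-1)$. Condition \eqref{eq:flat} holds with $\kappa=\gamma/4$, and
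\[
\Psi(x+\eta)=e^{\eta/\nu}\Psi(x)+\Psi(\eta).
\]
Absorbing $\Psi(\eta)$ into the stratum effect gives \eqref{eq:scale} with $\delta=\eta/\nu=n^{-\gamma}$ and with $F_n$ the law of $\Psi(\epsilon_0)$. The density of $F_n$ converges pointwise to that of $\epsilon_0$, and hence in $L^1$ by Scheff\'e's lemma.

For (b), take $\Psi(x)=x+\nu^{-1}\int_0^xh$ on $[-R_n,R_n]$, continued with slope one outside. For large $n$ it is increasing, and \eqref{eq:flat} holds with $\kappa=\gamma/(4\deg h)$. Define $h_n$ by
\[
\Psi(x+\eta)=\eta+\Psi(x)+n^{-\gamma}h_n(x).
\]
For $|x|\le R_n-1$ we have $h_n(x)=\eta^{-1}\int_x^{x+\eta}h$, which gives the stated convergence. The constant $\eta$ is absorbed into the stratum effect. \qed

\subsection{Proofs of Corollary~\ref{co:generic} and Theorem~\ref{th:minimax}}\label{ap:minimax}

We first verify that entire laws are dense. If $f$ is a continuous density with compact support in $(0,\infty)$, then $\sum_jf(j/N)e^{-Nx}(Nx)^j/j!$ converges pointwise to $f(x)$, and its integral tends to one. After normalization it is a finite mixture of gamma densities with integer shapes, and it converges to $f$ in $L^1$ by Scheff\'e's lemma. Such $f$ are dense among densities on $(0,\infty)$, and taking logarithms preserves total variation distance.

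\begin{proof}[Proof of Corollary~\ref{co:generic}]
Let all censoring times equal $1$. Let $\mathcal U_{n,\gamma}$ be the set of error densities for which there are compactly supported priors on the stratum effects, one for $\delta=0$ and one for $\delta=n^{-\gamma}$, with two properties. On both supports every censoring probability is less than $e^{-L}$, and the two marginal laws of the data differ in norm by less than $2/n$. Both properties survive a small $L^1$ change of the density, so $\mathcal U_{n,\gamma}$ is open.

For each entire law, the proof of Theorem~\ref{th:lower}(a) gives laws $F_n$ converging to it, with $F_n\in\mathcal U_{n,\gamma}$ for all large $n$. Hence $\bigcup_{n\ge N}\mathcal U_{n,\gamma}$ is open and dense for every $N$. The space of densities is complete, so Baire's theorem applies to the intersection over $N$ and rational $\gamma>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
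Let $Q_F(u)=F^{-1}(1-e^{-u})$. For $F\in\mathcal F$, small $\zeta$ and $u\in[u_0,L]$, this lies between the two values $F_0^{-1}(1-e^{-u}\pm\zeta)$. Since $F_0^{-1}$ is finite and strictly increasing on $(0,1)$, there is $A_0$ such that
\[
Q_F(L)-Q_F(u_0)\le A_0,\qquad\langle|Q_F(v)-Q_F(u)|\rangle\ge1/A_0\qquad(F\in\mathcal F).
\]
Under \eqref{eq:scale}, $\Omega\le A_0(e^\delta-1)$. Choosing $\bz$ to select the first group gives $D\ge(e^\delta-1)/(4A_0)$. The upper bound now follows from Theorems~\ref{th:level} and~\ref{th:power}.

The class $\mathcal F$ contains a finite normal mixture, which has finite Fisher information for scale. Take this error law, $g=0$ and no censoring. The Hellinger distance between the data laws at $0$ and at $\delta$ is at most $C\sqrt n\,\delta$, which gives $\rho_{K,m}\ge cn^{-1/2}$.

Finally, some entire law is within Kolmogorov distance $\zeta/2$ of $F_0$. The corresponding laws $F_n$ of Theorem~\ref{th:lower}(a) belong to $\mathcal F$ for large $n$. Since $\alpha+1/n<1-\alpha$ eventually, $\rho_{K,m}\ge n^{-\gamma}$ when $m\le c_\gamma\log n$.
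\end{proof}

\subsection{Proofs of Propositions~\ref{pr:fixed} and~\ref{pr:two}}\label{ap:props}

\begin{proof}[Proof of Proposition~\ref{pr:fixed}]
Fix a small $\eta>0$. For $\theta,b\in[1,1+\eta]$, let $T$ have cumulative hazard $\theta t+b(\theta t)^{\sqrt2}$ and hazard $\lambda_{\theta,b}(t)$ on the original time scale. Then $\log T$ is $-\log\theta$ plus an error with cumulative hazard $e^x+be^{\sqrt2x}$. For different $b$, these functions are not translates of each other on any interval.

Put $\bar\lambda=\lambda_{1+\eta,1+\eta}$, and let the censoring hazard be $\bar\lambda-\lambda_{\theta,b}\ge0$. For small $\eta$, (F) holds because $y<e^{-L}$. The censoring probability is at most $1-(1+\eta)^{-1-\sqrt2}$. The density of $(X,\Delta)$ is
\[
\exp\Big(-\int_0^t\bar\lambda\Big)\,\lambda_{\theta,b}(t)^\Delta\{\bar\lambda(t)-\lambda_{\theta,b}(t)\}^{1-\Delta},
\]
which is affine in $(\theta,b\theta^{\sqrt2})$. The density of a stratum is therefore a linear combination of the functions $b^l\theta^{j+l\sqrt2}$, $j+l\le m$, with coefficients free of $(\theta,b)$.

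Let $\mu$ be uniform on $[1,1+\eta]$. The powers $\theta^{j+l\sqrt2}$ are linearly independent, so their span contains a biorthogonal family $(\varphi_{jl})$ in $L^2(\mu)$. Define $\mu'$ by
\[
\frac{d\mu'}{d\mu}=1+\sum_{j+l\le m}(b^{-l}-1)\Big(\int\theta^{j+l\sqrt2}\,d\mu\Big)\varphi_{jl}.
\]
For $b>1$ close enough to one, this is a probability density, and $\int b^l\theta^{j+l\sqrt2}d\mu'=\int\theta^{j+l\sqrt2}d\mu$ whenever $j+l\le m$. A stratum with shape $b$ and $\theta\sim\mu'$ thus has exactly the same marginal law as one with shape $1$ and $\theta\sim\mu$. Using the former in the second group gives a prior on alternatives whose data law is also that of a prior on $H_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:two}]
In each part we find independent scores $\xi_1,\dots,\xi_{K/2}\in[-1,1]$ that have mean zero when $\delta=0$ and mean at least $c\min(\delta,1)$ when $\delta>0$. The test rejects if $\sum_k\xi_k\ge\{K\log(1/\alpha)\}^{1/2}$. Hoeffding's inequality then gives both its level and its power.

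For (a), let $U_k=\log|\log T_{k1}-\log T_{k2}|$ and $\xi_k=\mathrm{sign}(U_{k'}-U_k)$. Let $U$ and $U'$ be independent copies of $U_1$. Then $\xi_k$ has the law of $\mathrm{sign}(\delta+U'-U)$. By symmetry, its mean is zero at $\delta=0$ and is at least $P(|U-U'|<\delta)$ otherwise. For small $\zeta$, every $F\in\mathcal F$ gives probability bounded away from zero to each of two fixed, disjoint compact intervals. Hence some fixed bounded interval contains $U$ with probability at least $c$. Divide it into at most $C/\min(\delta,1)$ cells of length less than $\delta$. By the Cauchy--Schwarz inequality, $U$ and $U'$ fall in the same cell with probability at least $c\min(\delta,1)$.

For (b), let $\xi_k=I(\mathcal A_{kk'})-I(\mathcal A_{k'k})$. Put $w_i(t)=P(\log X_{ki}\ge t)P(\log X_{k'i}\ge t)$ for $i=1,2$. By independence,
\[
P(\mathcal A_{kk'})=\iint_{s<t}w_1(s)w_2(t)\,d\Lambda_k(s)\,d\Lambda_{k'}(t).
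\]
Interchanging $k$ and $k'$ leaves the weights unchanged, and
\[
d\Lambda_{k'}(s)\,d\Lambda_k(t)=e^{-\delta(t-s)}\,d\Lambda_k(s)\,d\Lambda_{k'}(t).
\]
Therefore $\E\xi_k=\E[I(\mathcal A_{kk'})\{1-(X_{k1}/X_{k'2})^\delta\}]$. This vanishes at $\delta=0$. Under the overlap condition it is at least $b\{1-(1+b)^{-\delta}\}\ge c\min(\delta,1)$.
\end{proof}

\end{document}
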